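\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\yo}{y^{obs}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Convergence for the\\ Approximate Maximum Entropy Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a measure from a noisy generalized moment when the operator is known only up to an error of order $\varphi_m^{-1}$. Loubes and Rochet (2009) gave the rate $\varphi_m^{-1}+n^{-1/2}$ for the approximate maximum entropy on the mean estimate built on $n$ random points. We derive this rate from one elementary deterministic inequality and the variance of a sample mean. No M-estimation theory, Hessian matrix or rank condition is needed. The original statement requires two corrections, one to the feasibility assumption and one to the use of total variation, and we prove that both are necessary.
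\end{abstract}

\section{Introduction}

In tomography, spectroscopy and remote sensing, a finite measure $\mu_X$ is often accessible only through a vector
\[
\yo=\int_\X\Phi\,d\mu_X+\varepsilon\in\R^k,\qquad \|\varepsilon\|\le\eta .
\]
Many measures are compatible with such data, and maximum entropy methods select the one that minimizes a convex functional. Their duality theory was developed by Csisz\'ar (1975, 1984) and Borwein and Lewis (1993), among others. Gamboa and Gassiat (1997) studied maximum entropy on the mean, in which the solution is a limit of discrete measures.

When only an approximation $\Phi_m$ of $\Phi$ is available, this construction yields the approximate maximum entropy on the mean (AMEM) estimate of Loubes and Pelletier (2008), who proved its convergence. Its rate is the main theorem (Theorem~2) of Loubes and Rochet (2009). Their proof passes through an intermediate problem, with operator $\Phi_m$ and no discretization. One half of the error is treated by a rate theorem for M-estimators (van der Vaart, 1998, Corollary~5.53), which rests on empirical process theory. The other half is treated by a perturbation lemma for minimizers. Each half needs a consistency argument and an invertible Hessian matrix. The related result of Rochet (2012) for generalized empirical likelihood also relies on uniform convergence and rank conditions.

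We compare the first-order conditions of the exact and approximate problems directly. Using convexity in place of uniform limit theorems is an old idea (Niemiro, 1992; Hjort and Pollard, 1993). Rigollet and Stromme (2022) used the curvature of a dual problem in this way for entropic transport. The closest argument to ours is that of King-Roskamp, Rioux, Choksi and Hoheisel (2026), who obtain the rate $n^{-1/2}$ for maximum entropy on the mean with an empirical prior by comparing subgradients at the population solution. They assume a smooth data-fidelity term, which makes the dual function strongly convex. Here the constraint is hard and the dual function grows only linearly, so their result does not apply.

Our additional ingredient is inequality~\eqref{eq:key}, which we have not seen elsewhere. It obtains the missing curvature in a few lines from one strictly feasible density and the fact that the constraint set is a ball. The resulting proof handles $m$ and $n$ together. It also covers linearly dependent components of $\Phi$, and a dual solution at the origin, where the Hessian does not exist.

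Read literally, the theorem of Loubes and Rochet is false, for two reasons. First, feasibility must be strict. This is equivalent to the existence of a unique dual solution, which their proof takes for granted. Second, a discrete estimate cannot converge in total variation to a nonzero measure without atoms. The rate holds for each bounded test function, and it holds in total variation once the estimate and its limit are put on the same reference measure. We prove the theorem in this form, and deduce the literal bound in all the strictly feasible cases where it is true.

Section~2 recalls the setting. Section~3 contains the theorem, its proof and the justification of the two corrections. The two lemmas used in the proof are established in Section~4.

\section{Notation and definitions}

\subsection{Problem position}

Fix $\X\subset\R^d$, a probability measure $P=P_X$ on $\X$, and a measurable map $\Phi:\X\to\R^k$ with $\|\Phi(x)\|\le M$ for all $x$. We write $Qg$ for $\int g\,dQ$ and $g\cdot Q$ for the measure with density $g$ with respect to $Q$. The total variation norm is $\|\mu\|_{VT}=\sup_{|g|\le1}|\mu g|$. The set $K_Y$ is the closed Euclidean ball with center $\yo$ and radius $\eta>0$.

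A prior probability measure $\nu_Z$ on $\R_+$ has log-Laplace and Cram\'er transforms
\[
\Lambda(s)=\log\int e^{sz}\,d\nu_Z(z),\qquad \Lambda^*(z)=\sup_{s\in\R}\{sz-\Lambda(s)\}.
\]
Put $I(\mu)=P\Lambda^*(d\mu/dP)$ if $\mu\ll P$, and $I(\mu)=+\infty$ otherwise. The target $\mu^*$ is the minimizer of $I$ over the set $S(K_Y)$ of finite measures $\mu$ with $\mu\Phi\in K_Y$.

For a probability measure $Q$ on $\X$ and a $Q$-integrable map $\Psi:\X\to\R^k$, the dual function is
\[
H_Q(\Psi,v)=Q\Lambda(\ip v\Psi)-\inf_{y\in K_Y}\ip vy
=Q\Lambda(\ip v\Psi)-\ip v\yo+\eta\|v\|,\qquad v\in\R^k.
\]

\subsection{The AMEM estimate}

Let $X_1,\dots,X_n$ be independent with law $P$, and let $P_n$ be their empirical measure. We abbreviate $H_P$ to $H$ and $H_{P_n}$ to $H_n$. To a vector of weights $z\in\R^n$ we attach the measure $L_n=\frac1n\sum_i z_i\delta_{X_i}$.

Let $\Pi_{m,n}$ be the set of laws $\nu$ of $z$ such that $\E_\nu[L_n\Phi_m]\in K_Y$. Let $\nu^\star_{m,n}$ minimize the relative entropy $\mathcal K(\nu|\nu_Z^{\otimes n})$ over $\Pi_{m,n}$. Let $\Omega_{m,n}$ be the event that $K_Y$ meets the convex hull of the support of the law of $L_n\Phi_m$ under $\nu_Z^{\otimes n}$. The AMEM estimate is
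\[
\hat\mu_{m,n}=\E_{\nu^\star_{m,n}}[L_n]\ \text{ on }\Omega_{m,n},\qquad \hat\mu_{m,n}=0\ \text{ elsewhere}.
\]
Any convention may be used when $\nu^\star_{m,n}$ is not uniquely defined, since we show that this has vanishing probability. Limits and $O_P$ symbols refer to $m,n\to\infty$, with no relation between the two indices.

\section{Convergence of the AMEM estimate}

\subsection{Main result}

\begin{assumption}\label{a1}
There is a measurable $g_0:\X\to\operatorname{co}\operatorname{Supp}\nu_Z$ with $\|P(g_0\Phi)-\yo\|<\eta$.
\end{assumption}

\begin{assumption}\label{a2}
$\Lambda$ is finite on $\R$ and $\Lambda'$ is bounded.
\end{assumption}

\begin{assumption}\label{a3}
$\|\Phi_m-\Phi\|_{L^2(P)}=O(\varphi_m^{-1})$, where $0<\varphi_m\to\infty$.
\end{assumption}

Under Assumption~\ref{a2} we have $\nu_Z([t,\infty))\le e^{-s(t-\sup\Lambda')}$ for all $s>0$, so $\operatorname{co}\operatorname{Supp}\nu_Z$ is a compact interval $[a,b]\subset\R_+$. Thus $\Lambda$ is smooth, and $\Lambda'(s)$ and $\Lambda''(s)$ are the mean and variance of the law $e^{sz-\Lambda(s)}d\nu_Z(z)$. In particular
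\[
a\le\Lambda'\le b,\qquad 0\le\Lambda''\le b^2,\qquad \Lambda''>0\ \text{ if }a<b .
\]

\begin{theorem}[Convergence of the AMEM estimate]\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, $H(\Phi,\cdot)$ has a unique minimizer $v^*$. The unique minimizer of $I$ on $S(K_Y)$ is $\mu^*=f^*\cdot P$, where $f^*=\Lambda'(\ip{v^*}\Phi)$. Moreover:
\begin{itemize}
\item[(i)] With probability tending to one, $H_n(\Phi_m,\cdot)$ attains its minimum. Whenever it does, each minimizer $\hat v_{m,n}$ gives
\[
\hat\mu_{m,n}=\frac1n\sum_{i=1}^n\hat f(X_i)\,\delta_{X_i},\qquad \hat f=\Lambda'(\ip{\hat v_{m,n}}{\Phi_m}).
\]
\item[(ii)] $\hat\mu_{m,n}$ converges weakly to $\mu^*$ in probability. For every measurable $g$ with $|g|\le1$, and with constants independent of $g$,
\[
|\hat\mu_{m,n}g-\mu^*g|=O_P(\varphi_m^{-1})+O_P(n^{-1/2}).
\]
\item[(iii)] The same rate holds for $\|\hat v_{m,n}-v^*\|$, for $\|\hat\mu_{m,n}-f^*\cdot P_n\|_{VT}$ and for $\|\hat f\cdot P-\mu^*\|_{VT}$. In particular,
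\begin{equation}\label{eq:tv}
\|\hat\mu_{m,n}-\mu^*\|_{VT}=\|f^*\cdot(P_n-P)\|_{VT}+O_P(\varphi_m^{-1})+O_P(n^{-1/2}).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Loubes and Rochet allow equality in Assumption~\ref{a1}; see Section~\ref{sec:nec}. Their other assumptions imply ours. We do not use the continuity of $\Phi$ or $g_0$, nor the linear independence of the components of $\Phi_m$. The proof needs Assumption~\ref{a3} only in $L^1(P)$.
\end{remark}

\begin{proof}
Replacing $g_0$ by $(1-t)g_0+t(a+b)/2$ with $t>0$ small preserves Assumption~\ref{a1}. So we may suppose that $a'\le g_0\le b'$, where $\nu_Z([a,a'])>0$ and $\nu_Z([b',b])>0$. Define $\gamma>0$ and, for any pair $(Q,\Psi)$, the error $\Delta$ by
\begin{equation}\label{eq:def}
\|P(g_0\Phi)-\yo\|=\eta-2\gamma,\qquad
\Delta(g)=\|(Q-P)(g\Phi)\|+b\,Q\|\Psi-\Phi\| .
\end{equation}
Lemma~\ref{stab} shows that if $\Delta(g_0)\le\gamma$, then $H_Q(\Psi,\cdot)$ has minimizers, all of norm at most $R$ and within $C\Delta(f^*)$ of $v^*$. Lemma~\ref{dual} identifies the corresponding measures.

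For $(Q,\Psi)=(P,\Phi)$ we have $\Delta\equiv0$, so the two lemmas give the assertions on $v^*$ and $\mu^*$.

Now take $(Q,\Psi)=(P_n,\Phi_m)$ and put $\rho=\varphi_m^{-1}+n^{-1/2}$. For $g=g_0$ and $g=f^*$, the formula for the variance of a sample mean gives
\begin{equation}\label{eq:mean}
\E\Delta(g)\le bMn^{-1/2}+b\,P\|\Phi_m-\Phi\|=O(\rho).
\end{equation}
By Markov's inequality, $\Delta(f^*)=O_P(\rho)$, and the event $\{\Delta(g_0)\le\gamma\}$ has probability tending to one. The two lemmas then give (i) and $\|\hat v_{m,n}-v^*\|=O_P(\rho)$. On the same event, at every point of $\X$,
\[
|\hat f-f^*|\le b^2\bigl(M\|\hat v_{m,n}-v^*\|+R\|\Phi_m-\Phi\|\bigr).
\]
Integrating against $P_n$ and against $P$ gives (iii). Finally, for $|g|\le1$,
\[
|\hat\mu_{m,n}g-\mu^*g|\le\|\hat\mu_{m,n}-f^*\cdot P_n\|_{VT}+|(P_n-P)(f^*g)| .
\]
The last term has mean at most $bn^{-1/2}$, which gives (ii).
\end{proof}

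\subsection{Necessity of the two corrections}\label{sec:nec}

This subsection is not used in the proof of Theorem~\ref{main}. We leave aside the trivial prior $\nu_Z=\delta_0$, so that $\Lambda'>0$.

\paragraph{Total variation.}
The original statement is \eqref{eq:tv} without the first term on the right. Since $0<\Lambda'(-M\|v^*\|)\le f^*\le b$, it follows from \eqref{eq:tv} that this statement holds if and only if
\[
\|P_n-P\|_{VT}=O_P(\varphi_m^{-1}+n^{-1/2}).
\]
The condition is met when $P$ is discrete with masses $p_j$ satisfying $\sum_j\sqrt{p_j}<\infty$, because then $\E\|P_n-P\|_{VT}\le\sum_j\sqrt{p_j/n}$. It fails when $P$ has no atoms, because then $\|P_n-P\|_{VT}=2$. The corresponding step of the original proof is valid for one test function at a time, which is statement (ii).

\paragraph{Strict feasibility.}
Take $P$ uniform on $[0,1]$, $\Phi_m(x)=\Phi(x)=x$, $\nu_Z=(\delta_0+\delta_1)/2$ and $K_Y=[1/2,3/2]$. All six assumptions of Loubes and Rochet hold, with $g_0=1$, and $\mu^*=P$. But $\Omega_{m,n}=\{\frac1n\sum_iX_i\ge1/2\}$ has probability $1/2$, and $\hat\mu_{m,n}=0$ on its complement. So even weak convergence fails. More generally, Assumption~\ref{a1} cannot be weakened at all.

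\begin{proposition}
Suppose that Assumption~\ref{a2} holds and Assumption~\ref{a1} fails. Then $H(\Phi,\cdot)$ does not have a unique minimizer. Moreover, for any rate $\varphi_m$, statement (i) fails for some sequence $\Phi_m$ satisfying Assumption~\ref{a3}.
\end{proposition}

\begin{proof}
The convex set $\{P(g\Phi):a\le g\le b\}$ misses the interior of $K_Y$. Hence there is a unit vector $e$ such that
\[
P(g\ip e\Phi)\le\tau:=\ip e\yo-\eta\qquad\text{whenever }a\le g\le b .
\]
When $v$ is replaced by $v+e$, the term $P\Lambda(\ip v\Phi)$ therefore changes by at most $\tau$, and the rest of $H(\Phi,v)$ by at most $-\tau$. So $H(\Phi,v+e)\le H(\Phi,v)$ for all $v$, which is the first claim.

Next let $\Phi_m=\Phi-\varphi_m^{-1}e$ and $\psi=\max(a\ip e\Phi,b\ip e\Phi)$. If $H_n(\Phi_m,\cdot)$ has a minimizer, Lemma~\ref{dual}(a) gives $P_n(\hat f\Phi_m)\in K_Y$. Since $\hat f>0$, this implies
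\[
P\psi\le\tau\le P_n(\hat f\ip e{\Phi_m})<P_n\psi .
\]
The event $\{P_n\psi>P\psi\}$ is null if $\psi$ is almost surely constant. Otherwise its probability tends to $1/2$, by the central limit theorem.
\end{proof}

\subsection{Application to remote sensing}

In the remote sensing example of Loubes and Rochet (2009), $\Phi_m$ is a kernel estimate computed from a second sample, independent of the $X_i$. Our lemmas are deterministic, so a random operator of this kind needs no separate argument. If $\E\,P\|\Phi_m-\Phi\|=O(\varphi_m^{-1})$, then \eqref{eq:mean}, applied conditionally on $\Phi_m$, still gives $\E\Delta(g)=O(\rho)$. Theorem~\ref{main} follows as before.

\section{Technical lemmas}

Assumption~\ref{a2} is in force throughout. To a minimizer $v$ of $H_Q(\Psi,\cdot)$ we attach a density and a residual,
\[
f=\Lambda'(\ip v\Psi),\qquad u=\yo-Q(f\Psi).
\]
For the pair $(P,\Phi)$ these objects are written $v^*$, $f^*$, $u^*$. The first lemma is classical, and the identity in part (c) goes back to Csisz\'ar (1975).

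\begin{lemma}[Duality]\label{dual}
Let $v$ minimize $H_Q(\Psi,\cdot)$.
\begin{itemize}
\item[(a)] We have $\|u\|\le\eta$ and $\eta v=\|v\|u$. Hence $\ip vu=\eta\|v\|$, and the point $Q(f\Psi)$ lies in $K_Y$ and minimizes $\ip v\cdot$ there.
\item[(b)] If $(Q,\Psi)=(P,\Phi)$, then $f\cdot P$ is the unique minimizer of $I$ on $S(K_Y)$.
\item[(c)] If $(Q,\Psi)=(P_n,\Phi_m)$, then $\Omega_{m,n}$ occurs and $\hat\mu_{m,n}=f\cdot P_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\Lambda'$ is bounded, we may differentiate under the integral, and $H_Q(\Psi,\cdot)-\eta\|\cdot\|$ has gradient $-u$ at $v$. If $v\ne0$, minimality gives $u=\eta v/\|v\|$. If $v=0$, the derivative of $H_Q(\Psi,\cdot)$ in the direction $u$ is $\eta\|u\|-\|u\|^2$, which must be nonnegative.

(b) Let $g\cdot P\in S(K_Y)$ and $s=\ip v\Phi$. By definition $\Lambda^*(g)\ge sg-\Lambda(s)$, with equality exactly where $g=\Lambda'(s)=f$. Integrating and using (a), we get
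\[
I(g\cdot P)-I(f\cdot P)\ge\ip v{P(g\Phi)-P(f\Phi)}\ge0 .
\]
The first inequality is strict unless $g=f$ almost everywhere.

(c) The weights $f(X_i)$ lie in $[a,b]$ and $P_n(f\Phi_m)\in K_Y$, so $\Omega_{m,n}$ occurs. Put $s_i=\ip v{\Phi_m(X_i)}$ and $d\nu^\star(z)=\prod_ie^{s_iz_i-\Lambda(s_i)}d\nu_Z(z_i)$. Then $\E_{\nu^\star}[L_n]=f\cdot P_n$, so $\nu^\star\in\Pi_{m,n}$. Every $\nu\in\Pi_{m,n}$ of finite relative entropy satisfies
\[
\mathcal K(\nu|\nu_Z^{\otimes n})=\mathcal K(\nu|\nu^\star)+n\ip v{\E_\nu[L_n\Phi_m]}-\sum_i\Lambda(s_i).
\]
The first term on the right is minimal only at $\nu^\star$, and the second is minimal there by (a). Hence $\nu^\star_{m,n}=\nu^\star$.
\end{proof}

\begin{lemma}[Stability]\label{stab}
Let $g_0$, $\gamma$ and $\Delta$ be as in \eqref{eq:def}. There are constants $R$ and $C$, independent of $(Q,\Psi)$, such that the following holds whenever $\Delta(g_0)\le\gamma$.
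\begin{itemize}
\item[(a)] $H_Q(\Psi,\cdot)$ attains its minimum, and every minimizer $v$ has $\|v\|\le R$.
\item[(b)] For every such $v$ and every minimizer $v^*$ of $H(\Phi,\cdot)$, we have $\|v-v^*\|\le C\Delta(f^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:def} and the triangle inequality,
\begin{equation}\label{eq:margin}
\|\yo-Q(g_0\Phi)+Q(g(\Phi-\Psi))\|\le\eta-\gamma\qquad\text{whenever }0\le g\le b .
\end{equation}

(a) This is the usual bound on multipliers from a strictly feasible point. Let $e^{-A}$ be the smaller of $\nu_Z([a,a'])$ and $\nu_Z([b',b])$. Restricting the integral that defines $\Lambda(s)$ to the first interval if $s\le0$, and to the second if $s\ge0$, gives $\Lambda(s)\ge sg_0(x)-A$ for all $s$ and $x$. By \eqref{eq:margin} with $g=g_0$,
\[
H_Q(\Psi,v)\ge\ip v{Q(g_0\Psi)-\yo}+\eta\|v\|-A\ge\gamma\|v\|-A .
\]
As $H_Q(\Psi,\cdot)$ is continuous and vanishes at $0$, (a) holds with $R=A/\gamma$. This applies to $(P,\Phi)$ too, so $\|v^*\|\le R$.

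(b) If $a=b$, then $R=0$ and there is nothing to prove. Otherwise $c=\min_{|s|\le RM}\Lambda''(s)$ is positive. Put
\[
w=v-v^*,\qquad h=\ip w\Phi,\qquad B=\ip w{u-u^*}.
\]
By Lemma~\ref{dual}(a), $B=(\eta\|v\|-\ip v{u^*})+(\eta\|v^*\|-\ip{v^*}u)\ge0$. We bound $B+c\,Q(h^2)$ from above and from below.

\emph{Upper bound.} Let $\tilde f=\Lambda'(\ip v\Phi)$. The mean value theorem gives
\[
ch^2\le h(\tilde f-f^*),\qquad \|\tilde f\Phi-f\Psi\|\le(b+b^2RM)\|\Psi-\Phi\| .
\]
Since $u-u^*=P(f^*\Phi)-Q(f\Psi)$, it follows that
\begin{equation}\label{eq:upper}
B+c\,Q(h^2)\le\ip w{(P-Q)(f^*\Phi)+Q(\tilde f\Phi-f\Psi)}\le(1+bRM)\,\Delta(f^*)\,\|w\| .
\end{equation}

\emph{Lower bound.} Subtracting $\eta v^*=\|v^*\|u^*$ from $\eta v=\|v\|u$ gives
\[
\eta w=\|v^*\|(u-u^*)+(\|v\|-\|v^*\|)\,u .
\]
Taking the inner product with $w$, we get $\eta\|w\|^2\le RB+\|w\|\,|\ip wu|$. By \eqref{eq:margin} with $g=f$, the vector $u$ is within $\eta-\gamma$ of $Q((g_0-f)\Phi)$. Hence $|\ip wu|\le(\eta-\gamma)\|w\|+b\,Q|h|$, and so
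\begin{equation}\label{eq:key}
\gamma\|w\|^2\le RB+b\|w\|\,Q|h| .
\end{equation}
The last term is at most $\frac\gamma2\|w\|^2+\frac{b^2}{2\gamma}Q(h^2)$. Therefore
\[
\|w\|^2\le\kappa\bigl(B+c\,Q(h^2)\bigr),\qquad \kappa=\max\Bigl(\frac{2R}\gamma,\frac{b^2}{c\gamma^2}\Bigr).
\]
Together with \eqref{eq:upper}, this proves (b) with $C=\kappa(1+bRM)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BL} Borwein, J.M., Lewis, A.S. Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. \emph{SIAM J. Optim.}, 3:248--267, 1993.
\bibitem{C75} Csisz\'ar, I. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3(1):146--158, 1975.
\bibitem{C84} Csisz\'ar, I. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.}, 12(3):768--793, 1984.
\bibitem{GG} Gamboa, F., Gassiat, E. Bayesian methods and maximum entropy for ill-posed inverse problems. \emph{Ann. Statist.}, 25(1):328--350, 1997.
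\bibitem{HP} Hjort, N.L., Pollard, D. Asymptotics for minimisers of convex processes. Preprint, University of Oslo and Yale University, 1993.
\bibitem{KRCH} King-Roskamp, M., Rioux, G., Choksi, R., Hoheisel, T. On the computational and statistical efficiency of the empirical maximum entropy on the mean method. arXiv:2608.27705, 2026.
\bibitem{LP} Loubes, J.-M., Pelletier, B. Maximum entropy solution to ill-posed inverse problems with approximately known operator. \emph{J. Math. Anal. Appl.}, 344(1):260--273, 2008.
\bibitem{LR} Loubes, J.-M., Rochet, P. Regularization with approximated $L^2$ maximum entropy method. arXiv:0906.0562, 2009.
\bibitem{N} Niemiro, W. Asymptotics for $M$-estimators defined by convex minimization. \emph{Ann. Statist.}, 20(3):1514--1533, 1992.
\bibitem{RS} Rigollet, P., Stromme, A.J. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.
\bibitem{R} Rochet, P. Bayesian interpretation of generalized empirical likelihood by maximum entropy. arXiv:1202.6469, 2012.
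\bibitem{V} van der Vaart, A.W. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
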